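# Tight lower bounds for the leading-item relaxation of the Penalized Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study upper bounds for the 0–1 Penalized Knapsack Problem (PKP) with $n$ items. Della Croce, Pferschy and Scatamacchia compared three such bounds and computed the strongest, the leading-item bound, in $O(n\log n)$ time. We prove that a linear program whose constraints do not depend on the profits needs $\Omega(n^2)$ inequalities in the worst case to attain this bound, even with auxiliary variables. This matches the disjunctive formulation. Any relaxation of this kind that is at least as strong needs $\Omega(n^2/\log n)$ inequalities. Both results are unconditional and hold for polynomially bounded data. They persist if the bound may be exceeded by any prescribed factor, with penalties growing linearly in that factor. We also show that $O(n\log n)$ time is optimal for algebraic computation trees with real profits, whereas the value of the standard LP-relaxation can be found in linear time.

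## 1. Introduction

This paper deals with relaxations of the 0–1 Penalized Knapsack Problem (PKP), which goes back to Ceselli and Righini [5]. As in the classical Knapsack Problem (KP), profitable items are chosen subject to a capacity. In PKP the items also carry penalties, and the largest penalty among the chosen items is deducted from the profit. The problem occurs, for example, in the pricing step of algorithms for level strip packing.

The exact algorithms of [5, 7] bound the optimum by fixing the *leading item*, which determines the penalty, and relaxing the remaining knapsack problem. The maximum over all choices is the *leading-item bound* $UB^+_{sub}$. It was computed in $O(n^2)$ time in [5]. Della Croce, Pferschy and Scatamacchia [7] reduced this to $O(n\log n)$. They also gave an $O(n\log n)$ algorithm for a weaker bound $UB_{sub}$ and an $O(n\log\log n)$ algorithm for the still weaker LP bound $z^{LP}$. One would like to strengthen the linear model until its relaxation reaches $UB^+_{sub}$. Balas' disjunctive formulation [2] achieves this with $O(n^2)$ inequalities. Since the $n$ sub-problems are nested and can be solved together in near-linear time, a much smaller formulation might be expected.

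Lower bounds on formulation size originate with Yannakakis [11]. Exact descriptions of knapsack polytopes can require exponential size [10, 13], but these results do not apply to a bound that has a compact formulation. Conforti, Di Summa and Faenza [6] proved that Balas' construction for two polytopes uses an asymptotically optimal number of additional *variables*. Closer to our subject are superlinear bounds on the number of inequalities for problems with compact formulations: $\Omega(n\log n)$ for stable sets in bipartite graphs [1], and a recent near-cubic bound for spanning trees [12]. We know of no earlier superlinear lower bound for the relaxations of PKP.

Our main result is that the disjunctive formulation has optimal worst-case size, up to a constant factor, among formulations whose constraints do not depend on the profits. We also obtain a lower bound of $\Omega(n^2/\log n)$ for relaxations that are merely required to be at least as strong as $UB^+_{sub}$. The lower bounds extend to relaxations with second-order cone constraints. For linear formulations they survive any prescribed approximation ratio, on instances whose penalties depend on that ratio. In addition, we determine the time needed to compute each of the three bounds in the algebraic model: $\Theta(n)$ for $z^{LP}$ and $\Theta(n\log n)$ for the other two.

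Section 2 fixes the notation, and Section 3 treats running times. The quadratic lower bound is proved in Section 4 and extended to approximate formulations in Section 5. Section 6 closes with some open questions.

## 2. Notation and problem formulation

An instance has a capacity $c$ and items $j=1,\dots,n$ with weight $w_j\le c$, profit $p_j$ and penalty $\pi_j$. All data are non-negative, and $\pi_1\ge\dots\ge\pi_n$. We write $w(S)$ for the total weight of a set $S$ and $t^+$ for $\max\{t,0\}$. The model of [7] is

$$
z^*=\max\Big\{\sum_j p_jx_j-\Pi \;:\; \sum_j w_jx_j\le c,\ \ \pi_jx_j\le\Pi\ \ \forall j,\ \ x\in\{0,1\}^n\Big\}.
$$

Allowing $x\in[0,1]^n$ gives the value $z^{LP}$.

The sub-problem $PKP_j^{LP}$ also has $x\in[0,1]^n$ and the capacity constraint, but fixes $\Pi=\pi_j$ and $x_i=0$ for $i<j$. The sub-problem $PKP_j^{+LP}$ additionally fixes $x_j=1$. We include the empty solution in the resulting bounds and set

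$$
UB_{sub}=\max\{0,\ \max_j z(PKP_j^{LP})\},\qquad UB^+_{sub}=\max\{0,\ \max_j z(PKP_j^{+LP})\}.
$$

Then $z^*\le UB^+_{sub}\le UB_{sub}\le z^{LP}$, see [7]. The last gap can be large. With unit profits and weights, $n$ even and $c=\pi_j=n/2$ for all $j$, we have $UB_{sub}=0$, while $x_j=1/2$ shows $z^{LP}\ge n/4$.

From now on, fix the *constraint data* $(w,c,\pi)$ and regard the bounds as functions of the profit vector $p\ge 0$. A *linear formulation* $F$ is a system of linear equations and inequalities in $x$, $\Pi$ and any auxiliary variables. Its *size* is the number of inequalities, and its value is

$$
z_F(p)=\sup\{p\cdot x-\Pi \text{ subject to } F\}.
$$

The system may depend on $(w,c,\pi)$ in any way, but not on $p$. The LP-relaxation above is an example of size $O(n)$.

We say that $F$ *contains* a point $(x,\Pi)$ if the point extends to a solution of $F$. It is a *relaxation* if it contains all feasible solutions of PKP.

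Balas' construction [2] gives the following formulation with variables $y_0,\dots,y_n\ge0$ and $x_i^j$ for $i>j\ge1$:

$$
\begin{gathered}
\sum_{j=0}^n y_j=1,\qquad 0\le x_i^j\le y_j,\qquad \sum_{i>j}w_ix_i^j\le(c-w_j)y_j,\\
x_i=y_i+\sum_{1\le j<i}x_i^j,\qquad \Pi=\sum_{j=1}^n\pi_jy_j .
\end{gathered}\tag{1}
$$

It contains all feasible points of all sub-problems $PKP_j^{+LP}$. Its value is $UB^+_{sub}(p)$ and its size is $n^2+n+1$.

## 3. Algorithmic insights

Running times in this section count arithmetic operations and comparisons.

### 3.1. Computing the LP bound

We first remove the factor $\log\log n$ from the time needed for $z^{LP}$. The method is prune-and-search in the spirit of Megiddo [9], applied to the penalty and the capacity multiplier together.

**Theorem 1.** *The value $z^{LP}$ can be computed in $O(n)$ time, even if the items are not sorted.*

*Proof.* For fixed $\Pi\ge0$ the variable $x_j$ is bounded by $\varphi_j(\Pi)=\min\{1,\Pi/\pi_j\}$, where $\varphi_j=1$ if $\pi_j=0$. By LP duality,

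$$
z^{LP}=\max_{\Pi\in I}\min_{\lambda\in J}G(\Pi,\lambda),\qquad G(\Pi,\lambda)=\lambda c-\Pi+\sum_j\varphi_j(\Pi)\,(p_j-\lambda w_j)^+ .
$$

Here $I=[0,\max_j\pi_j]$, and $J$ runs from $0$ to the largest efficiency $e_j=p_j/w_j$ of an item with $w_j>0$. The function $G$ is continuous, concave in $\Pi$ and convex in $\lambda$. By the minimax theorem, the maximum and the minimum can be exchanged on every rectangle. Denote the common value by $\mathrm{val}(I,J)$.

Call item $j$ *active* for a rectangle $I\times J$ if $\pi_j$ is interior to $I$ or $e_j$ is interior to $J$. On the rectangle, the term of an inactive item is affine in each variable separately. These terms and $\lambda c-\Pi$ can therefore be stored together as four coefficients. We compute $\mathrm{val}(I,J)$ recursively from these coefficients and the list of the $N$ active items.

If $N=0$, we maximize the minimum of two affine functions over an interval, which takes constant time.

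Otherwise, use linear-time selection to cut $I$ into $O(1)$ intervals, each with at most $N/16$ of the values $\pi_j$ in its interior. Evaluate the concave function $\min_{\lambda\in J}G(\Pi,\lambda)$ at all their endpoints. Each evaluation is a weighted median computation and takes $O(N)$ time. By concavity, the union $I'$ of the one or two intervals adjacent to a best endpoint contains a maximizer. Hence $\mathrm{val}(I,J)=\mathrm{val}(I',J)$.

Next treat $J$ in the same way, using the values $e_j$ and minimizing the convex function $\max_{\Pi\in I'}G(\Pi,\lambda)$. This gives a union $J'$ of at most two intervals with $\mathrm{val}(I',J)=\mathrm{val}(I',J')$. If $I_\alpha$ and $J_\beta$ are the intervals forming $I'$ and $J'$, the minimax theorem gives

$$
\mathrm{val}(I,J)=\max_\alpha\min_\beta\,\mathrm{val}(I_\alpha,J_\beta).
$$

Each of these at most four rectangles has at most $N/8$ active items, and its input is assembled in $O(N)$ time. The running time satisfies $T(N)\le4T(\lfloor N/8\rfloor)+O(N)$, so it is linear. ∎

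### 3.2. Computing the sub-problem bounds

No such improvement is possible for the other two bounds. We use the theorem of Ben-Or [3]: an algebraic computation tree that decides membership in a subset of $\mathbb R^k$ with $N$ connected components has depth $\Omega(\log N-k)$.

**Proposition 2.** *For real profits, every algebraic computation tree for $UB_{sub}$ or $UB^+_{sub}$ has depth $\Omega(n\log n)$. This holds even if all weights are $1$ and the items are given in order of penalty.*

*Proof.* Let $d_i=k+1-i$ and $s_i=d_1+\dots+d_i$. Given $y\in[0,k]^k$, build an instance with capacity $k$ and $2k-1$ items of weight $1$:

- $k$ items with profits $y_1,\dots,y_k$ and penalty $s_k$;
- for $t=1,\dots,k-1$, an item with profit $k$ and penalty $tk+s_{k-t}$.

The penalty rises by $k-t>0$ at step $t$, so the order of the items does not depend on $y$.

Let $Y_i$ be the sum of the $i$ largest entries of $y$. Both sub-problems of the $t$-th item of the second kind have value $Y_{k-t}-s_{k-t}$. The best sub-problem of an item of the first kind has value $Y_k-s_k$ in both versions. Thus either bound equals $0$ if and only if $Y_i\le s_i$ for all $i$.

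Suppose these inequalities hold and $\sum y_i^2=\sum d_i^2$. Renumber so that $y_1\ge\dots\ge y_k\ge y_{k+1}:=0$. Summation by parts gives

$$
\sum_i y_i(d_i-y_i)=\sum_i(y_i-y_{i+1})(s_i-Y_i)\ge0 .
$$

Therefore $\sum_i(d_i-y_i)^2=\sum_i d_i^2-\sum_i y_i^2-2\sum_i y_i(d_i-y_i)\le0$, and $y$ is a permutation of $(1,\dots,k)$. Conversely, every permutation meets these conditions.

So one evaluation of either bound, together with $O(k)$ further steps, decides membership in a set of $k!$ isolated points. Ben-Or's theorem completes the proof. ∎

## 4. A quadratic lower bound

### 4.1. Overview

We construct an instance with $k$ unit items that are shared by $m$ possible leading items. Different profit vectors make different solutions optimal. A formulation has to distinguish the optimal solutions from certain near-optimal ones, which differ from an optimal solution by one unit of weight. We show that a single constraint can do so for at most a fraction $O(1/(km))$ of these cases.

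This is a weighted form of the rectangle covering method of [11], a form also used in [1]. The new ingredients are the counting argument of Step 1 and its realization by PKP in Step 2.

### 4.2. Step 1: A counting argument on binary strings

Fix integers $k,m\ge1$. A *node* is a binary string of length less than $m$. For $\sigma\in\{0,1\}^m$ and $1\le t\le m$, let $\sigma^{<t}$ be the node $\sigma_1\cdots\sigma_{t-1}$. We say that $\sigma$ *passes* this node and takes the bit $\sigma_t$ there.

- A *row* is a pair $(a,\sigma)$ with $1\le a\le k$ and $\sigma\in\{0,1\}^m$.
- A *column* is a pair $(b,v)$ with $0\le b\le k$ and $v$ a node.
- The row $(a,\sigma)$ and the column $(b,\sigma^{<t})$ form a *tight pair* if either $\sigma_t=1$ and $b<a$, or $\sigma_t=0$ and $b\ge a$.
- A *marked triple* is a triple $(a,\sigma,t)$ with $1\le a\le k$ and $\sigma_t=1$. Its row is $(a,\sigma)$ and its column is $(a,\sigma^{<t})$.

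There are $km2^{m-1}$ marked triples. A set $C$ of marked triples is *compatible* if no row of a triple in $C$ forms a tight pair with the column of a triple in $C$.

**Proposition 3.** *Every compatible set has at most $2^{m+1}$ elements.*

*Proof.* Let $C$ be compatible. Suppose that two of its triples have columns $(a,v)$ and $(a',v)$ with $a'<a$. Then the row of the first triple and the column of the second are tight, which is excluded. We may therefore give each node $v$ that occurs in $C$ a unique *label* $L(v)$, such that its column is $(L(v),v)$.

Let $(a,\sigma,t)\in C$, and let $\sigma^{<s}$ be any labelled node passed by $\sigma$. The row $(a,\sigma)$ is not tight with the column $(L(\sigma^{<s}),\sigma^{<s})$. This means

$$
\sigma_s=1\iff L(\sigma^{<s})\ge a. \tag{2}
$$

Since $L(\sigma^{<t})=a$, we obtain two consequences.

1. The number $a$ is the smallest label of a node at which $\sigma$ takes the bit $1$. Hence all triples of $C$ with this $\sigma$ have the same $a$, and they sit at distinct nodes with label $a$.
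2. The string $\sigma$ takes the same bit at any two nodes that it passes and that have equal labels.

Call a labelled node $v$ a *repeat* if a proper prefix of $v$ has the same label. Its *required bit* is the bit that follows the shortest such prefix in $v$. Both notions depend only on $v$ and $C$.

If $\sigma$ occurs in at least $i+1$ triples of $C$, then by the first consequence it passes at least $i$ repeats. By the second, it takes the required bit at each of them.

Now choose $\sigma$ uniformly at random and reveal its bits one by one. At each repeat, the next bit is the required one with conditional probability $1/2$. So $\sigma$ occurs in at least $i+1$ triples with probability at most $2^{-i}$. The expected number of its triples is at most $\sum_{i\ge0}2^{-i}=2$, which gives $|C|\le 2\cdot2^m$. ∎

### 4.3. Step 2: The instances

Let $\Lambda\ge1$ be an integer scaling factor, and put $D=2km$ and $c=3Dm+km$. The *ordinary items* are:

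- $k$ items $u_1,\dots,u_k$ of weight $1$;
- disjoint sets $A_1,\dots,A_m$ of items, each set of total weight $k$;
- items $B_1,\dots,B_{m-1}$ of weight $k$.

In an instance of *type I*, each $A_t$ is a single item. In an instance of *type II*, $k=2^q-1$ and each $A_t$ consists of items of weights $1,2,\dots,2^{q-1}$.

The ordinary items form the groups

$$
G_1=\{u_1,\dots,u_k\}\cup A_1,\qquad G_t=\{B_{t-1}\}\cup A_t\quad(2\le t\le m).
$$

Each group has weight $2k$, so the ordinary items have total weight $D$. The items of $G_t$ have penalty $\Lambda(3Dt-1)-1$.

There are also *large items* $\ell_1,\dots,\ell_m$. Item $\ell_t$ has weight $c-tk\ge3Dm$ and penalty $3\Lambda Dt-1$. In order of increasing penalty, the items thus read $G_1,\ell_1,G_2,\ell_2,\dots,G_m,\ell_m$. Ties within a group are broken arbitrarily.

**Profit vectors.** For a row $(a,\sigma)$ let

$$
S=\{u_1,\dots,u_{a-1}\}\ \cup\bigcup_{t:\,\sigma_t=1}A_t\ \cup\ \{B_t:\ t<m,\ \sigma_t=0\},
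$$

$$
\mu_t=\min\{tk,\ w(S\cap(G_1\cup\dots\cup G_t))\}.
$$

The vector $p^{a,\sigma}$ gives profit $2\Lambda w_i$ to each item $i\in S$ and $\Lambda w_i$ to every other ordinary item. It gives profit $\Lambda(3Dt-tk-\mu_t)$ to $\ell_t$. This is non-negative because $tk+\mu_t\le D$. Note that the efficiency of $\ell_t$ is at most $\Lambda t/m\le\Lambda$.

**Proposition 4.** *For every row, $UB^+_{sub}(p^{a,\sigma})=1$.*

*Proof.* Let $\ell_t$ be the leading item. The remaining capacity is $tk$. The available ordinary items have total weight $2tk$ and efficiency $2\Lambda$ or $\Lambda$, and no large item has efficiency above $\Lambda$. The best fractional completion therefore has profit $\Lambda(tk+\mu_t)$. The sub-problem has value

$$
\Lambda(3Dt-tk-\mu_t)+\Lambda(tk+\mu_t)-(3\Lambda Dt-1)=1 .
$$

Now let the leading item belong to $G_t$. Ordinary items contribute at most $2\Lambda D$ in total. The available large items have efficiency at most $\Lambda(t-1)/m$, so they contribute at most

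$$
c\Lambda(t-1)/m\le\Lambda\big(3D(t-1)+D/2\big).
$$

After subtracting the penalty, the value is at most $\Lambda(1-D/2)+1\le1$. ∎

**Solutions.** For a column $(b,v)$, where $v$ has length $t-1$, the point $(x^{b,v},\Pi^{b,v})$ has $\Pi^{b,v}$ equal to the penalty of $\ell_t$. It packs:

- the items $\ell_t$ and $u_1,\dots,u_b$;
- for each $s<t$, all of $A_s$ if $v_s=1$, and $B_s$ if $v_s=0$;
- weight exactly $k-b$ from $A_t$.

In type I the last part is a fraction of one item. In type II it is the subset given by the binary expansion of $k-b$.

The ordinary items packed have weight $tk$. So the point is feasible for the sub-problem with leading item $\ell_t$. In type II it is also a feasible solution of PKP.

**Proposition 5.** *The objective value of $(x^{b,v},\Pi^{b,v})$ under $p^{a,\sigma}$ is $1-\Lambda M$, where $M=M(a,\sigma;b,v)$ lies in $[0,km]$ and does not depend on $\Lambda$. We have $M=0$ for tight pairs, and $M=1$ for the row and column of a marked triple.*

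*Proof.* Let $v$ have length $t-1$, and put $W=\sum_{i\in S}w_ix_i^{b,v}$. The packed ordinary items yield profit $\Lambda(tk+W)$, so $M=\mu_t-W$. Clearly $0\le W\le\mu_t\le km$.

If $v=\sigma^{<t}$, then

$$
\begin{aligned}
w(S\cap(G_1\cup\dots\cup G_t))&=a-1+(t-1)k+\sigma_tk,\\
W&=\min\{a-1,b\}+(t-1)k+\sigma_t(k-b).
\end{aligned}
$$

For $\sigma_t=1$ we get $\mu_t=tk$ and $M=(b-a+1)^+$. For $\sigma_t=0$ we get $\mu_t=a-1+(t-1)k$ and $M=(a-1-b)^+$. Both remaining claims follow. ∎

**Parameters.** Let $n$ be sufficiently large.

- For type I take $k=\lfloor n/2\rfloor$ and $m=\lfloor n/6\rfloor$. There are $k+3m-1\le n$ items, and $km=n^2/12-O(n)$.
- For type II take $q=\lfloor\log_2n\rfloor-1$ and $m=\lfloor n/(2q+4)\rfloor$. There are $k+(q+2)m-1\le n$ items, and $km=\Omega(n^2/\log n)$.

In both cases the capacity and weights are $O(n^3)$, and the penalties are $O(\Lambda n^3)$.

### 4.4. Step 3: From formulations to compatible sets

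We prove the lower bound for a wider class of models. A *conic formulation* of size $r$ consists of linear equations and constraints $s_i(\xi)\in K_i$ for $i=1,\dots,r$. Here $\xi$ is the vector of all variables and $s_i$ is an affine map. Each $K_i$ is the non-negative half-line or a second-order cone of any dimension. Linear formulations are a special case.

We need only that the faces of $K_i$ are $\{0\}$, its extreme rays and $K_i$ itself. Fawzi [8] exploited this facial structure in a different lower bound.

**Theorem 6.** *For all sufficiently large $n$, each of the following statements holds for some integer constraint data of magnitude $O(n^3)$ with at most $n$ items. In both, $F$ is a conic formulation with $z_F(p)\le UB^+_{sub}(p)$ for all $p\ge0$.*

*(a) If $F$ contains the feasible points of all sub-problems $PKP_j^{+LP}$, then $F$ has size $\Omega(n^2)$. Hence formulation (1) has optimal order.*

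*(b) If $F$ is a relaxation of PKP, then $F$ has size $\Omega(n^2/\log n)$.*

*Proof.* Take $\Lambda=1$, with type I for (a) and type II for (b). In either case $F$ contains the point of every column. Fix one extension of each such point to a solution of $F$, and identify the column with this extension.

Consider a row $(a,\sigma)$. It has a tight column at the empty node: take $b=0$ if $\sigma_1=1$, and $b=k$ otherwise. Let $\bar\xi$ be the average of all its tight columns. By Propositions 4 and 5, $\bar\xi$ has objective value $1$ and is optimal over $F$ for $p^{a,\sigma}$.

Let $\Phi_i(a,\sigma)$ be the smallest face of $K_i$ that contains $s_i(\bar\xi)$. A face containing an average of points of $K_i$ contains each of them. Therefore

$$
s_i(\xi)\in\Phi_i(a,\sigma)\quad\text{for all } i \text{ and all columns }\xi\text{ tight with }(a,\sigma). \tag{3}
$$

Now let $\xi$ be the column of a marked triple $(a,\sigma,t)$. We claim that

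$$
s_i(\xi)\notin\Phi_i(a,\sigma)\quad\text{for some } i. \tag{4}
$$

Indeed, $s_i(\bar\xi)$ lies in the relative interior of $\Phi_i(a,\sigma)$. If (4) failed, then $\bar\xi+\varepsilon(\bar\xi-\xi)$ would satisfy $F$ for small $\varepsilon>0$. Since $\xi$ has objective value $0$, this point would have value $1+\varepsilon$, a contradiction.

For each $i$, only finitely many extreme rays of $K_i$ occur as a face $\Phi_i(a,\sigma)$ or contain a nonzero $s_i(\xi)$ with $\xi$ a column. Colour each of them red independently with probability $1/2$. Let $C_i$ consist of the marked triples, with row $(a,\sigma)$ and column $\xi$, such that

- $\Phi_i(a,\sigma)$ is $\{0\}$ or a red ray, and
- $s_i(\xi)$ is nonzero and lies on no red ray.

For any row and any column taken from $C_i$, the vector $s_i(\xi)$ lies outside the face of that row. By (3), the set $C_i$ is compatible.

Finally, take a marked triple and an index $i$ satisfying (4). Then $\Phi_i(a,\sigma)$ is $\{0\}$ or a ray, and $s_i(\xi)$ is a nonzero vector outside it. Membership in $C_i$ prescribes the colours of at most two distinct rays, so it has probability at least $1/4$. Taking expectations and applying Proposition 3, we get

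$$
r\cdot2^{m+1}\ \ge\ \mathbb E\sum_{i=1}^r|C_i|\ \ge\ \tfrac14\,km\,2^{m-1}.
$$

Thus $r\ge km/16$, and the choice of parameters gives both claims. ∎

## 5. Approximation results

For linear formulations, both assumptions of Theorem 6 can be weakened. It suffices to constrain the value $z_F$, without asking that $F$ contain any particular point. The value may also exceed $UB^+_{sub}$ by a prescribed factor.

We use the factorization of shifted slack matrices, as in Braun, Fiorini, Pokutta and Steurer [4]. Choosing penalties that leave an optimal value of $1$ is the device behind the inapproximability theorem of [7].

**Theorem 7.** *Let $\rho\ge1$ and let $n$ be sufficiently large. Each of the following statements holds for some integer constraint data with at most $n$ items, capacity and weights $O(n^3)$, and penalties $O(\rho n^9)$. In both, $F$ is a linear formulation with $z_F(p)\le\rho\,UB^+_{sub}(p)$ whenever $p\ge0$ and $UB^+_{sub}(p)>0$.*

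*(a) If $z_F(p)\ge UB^+_{sub}(p)$ for all real $p\ge0$, then $F$ has size at least $n^2/48-O(n)$.*

*(b) If $z_F(p)\ge z^*(p)$ for all real $p\ge0$, then $F$ has size $\Omega(n^2/\log n)$.*

*The implied constants do not depend on $\rho$.*

*Proof.* Take $\Lambda=\lceil\rho\rceil(km)^3$, with type I for (a) and type II for (b). The assumptions and Proposition 4 give

$$
z_F(p^{a,\sigma})\le\rho\ \text{ for every row},\qquad z_F(p)\ge p\cdot x^{b,v}-\Pi^{b,v}\ \text{ for every column and all }p\ge0. \tag{5}
$$

Let $r$ be the size of $F$. Form $F'$ by allowing each $x_j$ to be decreased and $\Pi$ to be increased. This takes at most $n+1$ further inequalities and does not change the value for any $p\ge0$.

We claim that $F'$ contains the point of every column. Otherwise some inequality $g\cdot x-\gamma\Pi\le\delta$ is valid for $F'$ and violated by that point. By construction of $F'$ we have $g\ge0$ and $\gamma\ge0$. After adding a small positive multiple of a valid inequality $p^{a,\sigma}\cdot x-\Pi\le\rho$, we may assume $\gamma>0$. Then $p=g/\gamma$ contradicts (5).

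Fix an extension of each column to a solution of $F'$. For each row, the affine function $\rho-p^{a,\sigma}\cdot x+\Pi$ is non-negative on $F'$. By Farkas' lemma, on $F'$ it equals a non-negative constant plus a non-negative combination of the slacks of the inequalities.

Evaluate these identities at the columns and use Proposition 5. The matrix $N$ with entries $\Lambda M+\rho-1$ is then a sum of $R=r+n+2$ non-negative matrices of rank at most one. Its entries are:

- at most $2\Lambda km$ everywhere;
- equal to $\rho-1$ at tight pairs;
- at least $\Lambda$ at the row and column of a marked triple.

Suppose that $R<km/4$. Assign each marked triple to a summand that contributes at least $\Lambda/R$ to its entry. Some summand $X$ receives more than $2^{m+1}$ triples. By Proposition 3, it receives two triples such that the row of the first is tight with the column of the second.

Index the rows and columns of these two triples by $1$ and $2$. Since $X$ has rank one and $0\le X\le N$ entrywise,

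$$
\frac{\Lambda^2}{R^2}\le X_{11}X_{22}=X_{12}X_{21}\le(\rho-1)\cdot2\Lambda km<\frac{2\Lambda^2}{(km)^2}.
$$

This contradicts $R<km/4$. Hence $r\ge km/4-n-2$, and both claims follow from the choice of parameters. ∎

For $\rho=1$, part (a) and formulation (1) show that the worst-case size of a smallest linear formulation with value $UB^+_{sub}$ is $\Theta(n^2)$.

## 6. Conclusions

In the algebraic model, the leading-item bound of PKP takes $\Theta(n\log n)$ time to compute, and the standard LP bound takes $\Theta(n)$. The speed-up obtained in [7] has no counterpart for linear models. Among formulations whose constraints do not depend on the profits, attaining the leading-item bound takes $\Theta(n^2)$ inequalities in the worst case, and allowing a prescribed approximation ratio does not change this order.

For relaxations that may be stronger than $UB^+_{sub}$, a factor $\log n$ remains between our lower bound and formulation (1). It comes from the binary representation of the sets $A_t$, and we do not know whether it can be removed. Our argument also relies on the simple faces of second-order cones, so it leaves open the size of semidefinite formulations.
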